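# Fibonacci Exponents for Offline Reinforcement Learning with Low Inherent Bellman Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** Golowich and Moitra showed that in offline RL with linear features and single-policy coverage, an inherent Bellman error of $\varepsilon$ forces suboptimality of order $\sqrt\varepsilon$, although order $\varepsilon$ is achievable online. We ask how much of this gap remains if the learner may return a *shortlist* of $k$ policies and is judged by the best of them. For every fixed $k$, we show that the optimal expected shortfall is $\varepsilon^{1-1/F_{k+2}}$, up to factors polynomial in the problem parameters and $\log(1/\varepsilon)$. Here $F_j$ is the $j$th Fibonacci number, so the exponents are $1/2,\ 2/3,\ 4/5,\ 7/8,\ 12/13,\dots$

Our lower bound holds for every algorithm, with horizon 2 and unlimited data. The matching upper bound holds for every horizon and keeps the statistical rate $n^{-1/2}$. It follows that $(1+o(1))\log_\varphi\log(1/\varepsilon)$ policies are necessary and sufficient for a nearly linear dependence on $\varepsilon$, where $\varphi$ is the golden ratio.

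## 1 Introduction

In *offline reinforcement learning (RL)*, a learner receives a fixed dataset of transitions from a Markov decision process (MDP) and must find a good policy without further interaction. The data usually leave much of the MDP unexplored. The standard goal is therefore to compete with every policy that the data cover, which is called learning under *single-policy coverage*.

**Misspecification in offline RL.** With linear function approximation, a basic measure of misspecification is the *inherent Bellman error* $\varepsilon$ [MS08, ZLKB20]. It bounds the distance from the Bellman backup of a linear function to the nearest linear function. With full coverage, or with online access, the resulting suboptimality is linear in $\varepsilon$. Golowich and Moitra [GM24] proved that under single-policy coverage it is of order $\sqrt\varepsilon$, and that no algorithm does better.

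**Shortlists.** Their lower bound concerns learners that commit to one policy. In practice, an offline pipeline often produces a few candidates, which are then compared in a live test. Its quality is measured by the regret of the best candidate, known as *regret@$k$* [PPM+20, KK22]. All candidates are chosen before any new data are seen. This leads to our main question: *how far can the $\sqrt\varepsilon$ rate be improved by returning $k$ policies?*

### 1.1 Main results

We determine the optimal exponent for every $k$. Let $d$ be the feature dimension, $H$ the horizon, $B$ a norm bound, and $\mathscr C_{\mathcal D,\pi}$ the coverage parameter of a policy $\pi$ for a dataset $\mathcal D$ of size $n$ (see Section 2). The *shortfall* of a list is
$$\mathrm{Loss}_C(\pi_1,\dots,\pi_k):=\sup_{\pi^\star:\ \mathscr C_{\mathcal D,\pi^\star}\le C}\Big(V^{\pi^\star}-\max_{i\le k}V^{\pi_i}\Big)_+ ,$$
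taken to be $0$ if no policy is covered. Let $F_0=0$, $F_1=1$ and $F_{j+1}=F_j+F_{j-1}$.

**Theorem 1.1** (Informal version of Theorem 4.1). *For every $k$, there is an offline algorithm that returns $k$ policies with*
$$\mathbb E[\mathrm{Loss}_C]\le \mathrm{poly}(d,H)\cdot\Big((C\varepsilon)^{1-1/F_{k+2}}+\tilde O\big(BC/\sqrt n\big)\Big).$$

Our main result is that these exponents cannot be improved.

**Theorem 1.2** (Informal version of Theorem 5.1). *Fix $k$ and let $\varepsilon$ be small. There are features with $H=2$ and $d,B,|\mathcal A|\le\mathrm{polylog}(1/\varepsilon)$ such that, for every $n$ and every algorithm returning $k$ policies, some MDP with inherent Bellman error $\varepsilon$ has*
$$\mathbb E[\mathrm{Loss}_3]\ge\tilde\Omega\big(\varepsilon^{1-1/F_{k+2}}\big).$$

| List size $k$ | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| Optimal exponent of $\varepsilon$ | $1/2$ [GM24] | $2/3$ | $4/5$ | $7/8$ | $12/13$ | $20/21$ |

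Thus a second policy already breaks the square-root barrier, but no fixed number of policies closes the gap to online RL. A list of length about $\log_\varphi\log(1/\varepsilon)$ is necessary and sufficient to close it (Corollary 5.2).

**Relation to prior work.** The exponent for $k=1$ is due to [GM24]. We know of no earlier analysis of $k\ge2$. Under the alternative assumption of Bellman restricted closedness, one policy already achieves linear dependence on the misspecification [ZWB21], so shortlists cannot improve the exponent. Appendix A gives further comparisons and credits the techniques we borrow.

**Remark 1.3** (Scope). The Fibonacci exponents describe the *expected* shortfall, in which beating the comparator earns no credit. For one prescribed failure probability $\delta$, two policies achieve a misspecification term of order $\varepsilon/\delta$ (Corollary 4.2). Unlike the algorithm of [GM24], ours takes $C$ as an input, and we do not claim that it is computationally efficient. We leave open the efficient version, as well as the exact exponents when $d$ is a fixed constant.

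### 1.2 Overview of techniques

**Proof idea of the upper bound.** As in [GM24], our policies act greedily with respect to randomly perturbed weight vectors. A perturbation at scale $\tau$ leaves a deficit of about $\tau+(\varepsilon/\tau)s$. Here $s$ is an unknown quantity that measures how strongly the value depends on the perturbation. Bounding $s$ by a constant gives the rate $\sqrt\varepsilon$.

A list can make use of a large $s$. We reweight the perturbation in two opposite random directions, which produces two policies. One of them typically gains about $s$, so both trail the comparator with probability only about $\tau/s+\varepsilon/\tau$. We use independent pairs at several scales. Small scales handle small $s$, and they also reduce the probability that the larger scales are needed. Balancing the scales gives the Fibonacci recursion.

**Proof idea of the lower bound.** We hide a reward vector $\Delta z$ in directions that the data do not cover, with a random magnitude $\Delta$. After rescaling, the regret of the $i$th policy is essentially at least $c_i-\Delta\langle v_i,z\rangle$. Here $c_i$ is the known reward it gives up, and $v_i$ is its mean feature in the hidden directions.

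The first difficulty is that a misspecification which hurts one policy may help another. We design the actions so that each policy's response to the misspecification is a matrix whose trace is proportional to a probability. Traces therefore cannot cancel across the list. By duality, one reward direction then hurts every policy $i$ by $1/c_i$ simultaneously.

The second difficulty is to show that a *random* $z$ hurts all $k$ policies often enough. This is a question about the volume of an intersection of $k$ halfspaces. We answer it by adding the halfspaces in order of cost, and the Fibonacci numbers appear again.

**Organization of the paper.** Section 2 gives preliminaries. Section 3 proves the structural results, which Section 4 uses for the upper bound. Section 5 proves the lower bound and does not rely on Sections 3 and 4, except in Corollary 5.2.

## 2 Preliminaries

An MDP has a horizon $H$, finite state and action sets $\mathcal X,\mathcal A$, transition kernels $P_h$, rewards $r_h:\mathcal X\times\mathcal A\to[-1,1]$, and a known initial state $x_1$. Our upper bounds do not depend on $|\mathcal X|$ or $|\mathcal A|$. A policy may use the history and private randomness drawn afresh in each episode. In particular, a mixture of Markov policies counts as one policy. We write $V^\pi$ for the expected total reward, and $Q_h^\pi$ for the action values of a Markov policy.

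For a signed measure $\mu$, we write $\mu[f]$ for the integral of $f$ and $|\mu|$ for the total variation. If $\mu$ lives on $\mathcal X\times\mathcal A$, then $\mu P_h$ is the induced measure on next states.

### 2.1 Inherent Bellman error

The learner knows features $\phi_h:\mathcal X\times\mathcal A\to\mathbb R^d$, with $\phi_{H+1}\equiv0$. Let
$$V_h(x;w):=\max_a\langle\phi_h(x,a),w\rangle,\qquad \mathcal B_h:=\{w:\ |\langle\phi_h(x,a),w\rangle|\le1\ \ \forall x,a\}.$$
We use the assumptions of [GM24].

**Assumption 2.1** (Inherent Bellman error $\varepsilon$). For each $h$ there is a map $\mathcal T_h:\mathcal B_{h+1}\to\mathcal B_h$ such that for all $w\in\mathcal B_{h+1}$ and all $x,a$,
$$\big|\langle\phi_h(x,a),\mathcal T_hw\rangle-r_h(x,a)-\mathbb E_{x'\sim P_h(x,a)}V_{h+1}(x';w)\big|\le\varepsilon/2 .$$

**Assumption 2.2** (Boundedness). We have $\|\phi_h(x,a)\|_2\le1$ for all $h,x,a$, and $\|w\|_2\le B$ for all $w\in\mathcal B_h$.

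When the step $h$ is clear, $\|\cdot\|$ denotes the norm with unit ball $\mathcal B_h$, and $\|\cdot\|_*$ its dual. By linear programming duality, $\|q\|_*=\min\{|\mu|:\mu[\phi_h]=q\}$.

Let $\theta_h^{\mathsf r}:=\mathcal T_h0$. Then $\|\theta^{\mathsf r}_h\|\le1$ and $|r_h-\langle\phi_h,\theta_h^{\mathsf r}\rangle|\le\varepsilon$. Subtracting the case $w=0$ and using positive homogeneity gives, for every $w\in\mathbb R^d$,
$$\min_\theta\max_{x,a}\big|\mathbb E_{x'\sim P_h(x,a)}V_{h+1}(x';w)-\langle\phi_h(x,a),\theta\rangle\big|\le\varepsilon\|w\|.\tag{1}$$

### 2.2 Perturbed linear policies

Let $m\in\mathbb R^d$ and let $L$ be an invertible matrix. The *perturbed linear rule* $(m,L)$ at step $h$ draws a *seed* $g$ uniformly from $[-1,1]^d$ and plays an action maximizing $\langle\phi_h(x,a),m+Lg\rangle$. Almost surely, that action has feature $\nabla_wV_h(x;m+Lg)$. With the convention $g_0:=1$, define
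$$\Phi_{h,i}(x):=\mathbb E_g\big[g_i\nabla_wV_h(x;m+Lg)\big],\qquad 0\le i\le d.$$
Thus $\Phi_{h,0}(x)$ is the rule's mean feature at $x$, and $\|\Phi_{h,i}(x)\|_*\le1$.

**Lemma 2.3.** *For $0\le i\le d$ and $l\in[d]$, there is a signed measure $\omega_{i,l}$ on $[-1,1]^d$ with $|\omega_{i,l}|\le2$ such that, for all Lipschitz $f$ and all $(m,L)$,*
$$\big(L^\top\mathbb E[g_i\nabla f(m+Lg)]\big)_l=\int f(m+Lg)\,d\omega_{i,l}(g).$$

*Proof.* The left side is $\mathbb E[g_i\,\partial_{g_l}f(m+Lg)]$. Integrate by parts in $g_l$. The two faces contribute mass at most $1/2$ each, and the interior term contributes mass at most $1$. ∎

Since $\mathbb E[\operatorname{sign}(g_i)(m+Lg)]=Le_i/2$, Jensen's inequality shows that every seminorm $\mathsf N$ satisfies
$$\mathbb E\,\mathsf N(m+Lg)\ge\max\Big\{\mathsf N(m),\ \tfrac12\max_{i\in[d]}\mathsf N(Le_i)\Big\}.\tag{2}$$

### 2.3 The offline learning problem

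The dataset $\mathcal D$ is a sequence of $n$ tuples $(h,x,a,r,x')$. Each triple $(h,x,a)$ may depend on the earlier tuples. Given this triple and the past, $r=r_h(x,a)$ and $x'\sim P_h(x,a)$. Let $\Sigma_h:=I+\sum\phi_h(x,a)\phi_h(x,a)^\top$, where the sum is over the tuples at step $h$. The *coverage parameter* [ZWB21, GM24] is
$$\mathscr C_{\mathcal D,\pi}:=\sum_{h=1}^H\big\|\mathbb E^\pi[\phi_h(x_h,a_h)]\big\|_{n\Sigma_h^{-1}} .$$
Both main theorems remain true if the identity is omitted from $\Sigma_h$ in this definition, as it is in [GM24].

## 3 Perturbed linear policies: structural properties

Fix $C\ge1$ and let $\nu:=c_1Bd^{3/2}\sqrt{\log(2ndHB)/n}$ for a large constant $c_1$. Let $K$ be a sufficiently large polynomial in $d$ and $H$. The symbol $\lesssim$ hides a polynomial in $d$ and $H$ that does not depend on $K$.

### 3.1 Plans

Suppose $\|p\|_{n\Sigma_h^{-1}}\le C$. Give each tuple $(h,x,a,r,x')$ the least-squares weight $\langle p,\Sigma_h^{-1}\phi_h(x,a)\rangle$. Let $c=c_{h,p}$ be the signed measure placing these weights on the pairs $(x,a)$, and let $\hat D=\hat D_{h,p}$ place them on the states $x'$. By Cauchy–Schwarz, $|c|,|\hat D|\le C$.

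Call $(m,L)$ *bounded* if $\|m\|_2,\|L\|_{\rm op},\|L^{-1}\|_{\rm op}\le4d^2Bn$ and $\|m+Lg\|\le6d^2$ on the cube. By Lemma B.1, with probability at least $1-1/n$, the following hold for all $h$, all such $p$, all $w$ and $i$, and all bounded $(m,L)$:
$$\|c[\phi_h]-p\|_*\le C\nu,\qquad |(cP_h-\hat D)[V_{h+1}(\cdot;w)]|\le C\nu\|w\|,\qquad \|(cP_h-\hat D)[\Phi_{h+1,i}]\|_*\le C\nu.\tag{3}$$
For the rest of this section, we fix a dataset satisfying (3).

**Lemma 3.1.** *Let $p$ be as above, and let $\mu$ be a distribution on $\mathcal X\times\mathcal A$ with $\|\mu[\phi_h]-p\|_*\le\delta$.*

*(a) For all $w$, we have $|(\mu P_h-\hat D)[V_{h+1}(\cdot;w)]|\le(\delta+2C\nu+4C\varepsilon)\|w\|$.*

*(b) If $(m,L)$ is bounded, there are vectors $y_0,\dots,y_d$ with $\|y_i\|_\infty\le48d^2C\varepsilon$ and*
$$\|(\mu P_h-\hat D)[\Phi_{h+1,i}]-L^{-\top}y_i\|_*\le\delta+2C\nu .$$

*Proof.* Let $\varsigma$ have least total variation subject to $\varsigma[\phi_h]=(c-\mu)[\phi_h]$. Then $|\varsigma|\le\min\{\delta+C\nu,\,C+1\}$. The measure $\chi:=\mu+\varsigma-c$ satisfies $\chi[\phi_h]=0$ and $|\chi|\le4C$. By (1), the function $f(w):=\chi P_h[V_{h+1}(\cdot;w)]$ satisfies $|f(w)|\le4C\varepsilon\|w\|$. Now write
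$$\mu P_h-\hat D=\chi P_h-\varsigma P_h+(cP_h-\hat D).$$
Part (a) follows from (3). For (b), take $y_i:=L^\top\mathbb E[g_i\nabla f(m+Lg)]$, and use Lemma 2.3 and (3). ∎

**Definition 3.2.** For $p=(p_1,\dots,p_H)$, let $\hat D_1$ be the point mass at $x_1$, let $\hat D_{h+1}:=\hat D_{h,p_h}$, and let
$$f_h(w):=\hat D_h[V_h(\cdot;w)]-\langle p_h,w\rangle.$$
We call $p$ a *plan* if, for all $h$ and $w$,
$$\|p_h\|_2\le1,\qquad\|p_h\|_{n\Sigma_h^{-1}}\le C,\qquad f_h(w)\ge-4C(\varepsilon+\nu)\|w\|.$$

The set of plans is compact and is determined by the data. If $\mathscr C_{\mathcal D,\pi^\star}\le C$, then the mean features of $\pi^\star$ form a plan, by Lemma 3.1(a) with $\delta=0$.

Assume that a plan exists, and fix one, $p$, that maximizes $\sum_hc_{h,p_h}[r_h]$. For every plan, this objective is within $HC(\varepsilon+\nu)$ of $\sum_h\langle p_h,\theta_h^{\mathsf r}\rangle$. Hence
$$V^{\pi^\star}\le\sum_h\langle p_h,\theta_h^{\mathsf r}\rangle+3HC(\varepsilon+\nu)\qquad\text{whenever }\mathscr C_{\mathcal D,\pi^\star}\le C.\tag{4}$$

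### 3.2 Following a plan

A *scale* is a number $\tau\ge KC(\varepsilon+\nu)$. We write $\alpha_\tau:=C\varepsilon/\tau\le1/K$.

**Lemma 3.3.** *Let $\tau$ be a scale and $U(w):=f_h(w)/\tau+\|w\|$. Then $\mathbb E\,U(m+Lg)-\log|\det L|$ has a minimizer $(m_{h,\tau},L_{h,\tau})$. This pair is bounded and satisfies*
$$\mathbb Ef_h(m+Lg)\le d\tau,\qquad\|\hat D_h[\Phi_{h,0}]-p_h\|_*\le\tau,\qquad\|\hat D_h[\Phi_{h,i}]-\tau L^{-\top}e_i\|_*\le\tau\quad(i\in[d]).$$

*Proof.* We have $U(w)\ge\|w\|/2$. By (2), the objective therefore has compact sublevel sets, so a minimizer exists. As $U$ is Lipschitz and $m+Lg$ has a density, we may differentiate under the expectation. At the minimizer,
$$\mathbb E\nabla U=0,\qquad\mathbb E[g_i\nabla U]=L^{-\top}e_i\quad(i\in[d]).$$
The gradient of $\|\cdot\|$ has dual norm at most $1$, so these equations give the last two claims.

Since $U$ is positively homogeneous, $\mathbb EU=\mathbb E\langle\nabla U,m+Lg\rangle=d$. This gives the first claim, and also $\mathbb E\|m+Lg\|\le2d$. By (2), $\|m\|\le2d$ and $\|Le_i\|\le4d$. Finally, $\|L^{-\top}e_i\|_2\le(C+1)/\tau+1\le3\sqrt n$. These bounds show that the pair is bounded. ∎

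Let $\pi^\tau$ be the Markov policy that uses the rules $(m_{h,\tau},L_{h,\tau})$ with independent seeds $\mathbf g=(g^1,\dots,g^H)$. Let $X^\tau(\mathbf g)$ be its expected total reward given the seeds, and define
$$S(\tau):=\mathbb E[\mathbf g\,X^\tau(\mathbf g)]\in\mathbb R^{dH},\qquad s(\tau):=\tau+\|S(\tau)\|_\infty .$$
The vector $S(\tau)$ describes how much value can be gained by reweighting the seeds. The next theorem shows that this potential gain also controls the damage done by misspecification.

**Theorem 3.4.** *Let $\tau\le\tau'$ be scales, and suppose $\mathscr C_{\mathcal D,\pi^\star}\le C$. Then*
$$V^{\pi^\star}-V^{\pi^\tau}\lesssim\tau+\alpha_\tau s(\tau)\qquad\text{and}\qquad s(\tau)\lesssim s(\tau').$$

We need two lemmas. The first says that a small reweighting of the seeds, unknown to the learner, cancels the misspecification.

**Lemma 3.5.** *Let $\tau\le\tau'$ be scales. Suppose that each step $h$ uses the rule $(m_h,L_h)$ of some scale $t_h\in\{\tau,\tau'\}$. There are vectors $\xi^h$ with $\|\xi^h\|_1\le96d^3\alpha_\tau$ with the following property. Draw the seeds independently, with densities $1+\langle\xi^h,g^h\rangle$ relative to the uniform distribution. Let $\tilde{\mathbb E}$ be the resulting expectation and $\tilde D_h$ the law of $x_h$. Then, for all $h,w,\theta$ and $i\in[d]$:*

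*(a) $\|\tilde{\mathbb E}\phi_h(x_h,a_h)-p_h\|_*\lesssim\tau'$;*

*(b) $|(\tilde D_h-\hat D_h)[V_h(\cdot;w)]|\lesssim\tau'\|w\|$;*

*(c) $|\tilde D_h[\langle\Phi_{h,i},\theta\rangle]-t_h(L_h^{-1}\theta)_i|\lesssim C\varepsilon\|L_h^{-1}\theta\|_1+\tau'\|\theta\|$.*

*Proof.* We choose $\xi^1,\xi^2,\dots$ in order. Let $\delta_h$ be the left side of (a), with $\delta_0=0$. Lemmas 3.1(b) and 3.3 give
$$\tilde D_h[\Phi_{h,0}]=p_h+L_h^{-\top}y_0+\zeta_0,\qquad\tilde D_h[\Phi_{h,i}]=L_h^{-\top}(t_he_i+y_i)+\zeta_i,\tag{5}$$
where $\|y_i\|_1\le48d^3C\varepsilon\le t_h/2$ and $\|\zeta_i\|_*\le\delta_{h-1}+2\tau'$. For $h=1$, take $y_i=0$.

Let $Y$ have columns $y_1,\dots,y_d$, and set $\xi^h:=-(t_hI+Y)^{-1}y_0$. Then $\|\xi^h\|_1\le96d^3\alpha_\tau\le1/(4H)$. The mean feature at step $h$ is $\tilde D_h[\Phi_{h,0}+\sum_i\xi^h_i\Phi_{h,i}]$, and in it the terms involving $L_h^{-\top}$ cancel. Therefore
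$$\delta_h\le\Big(1+\frac1{4H}\Big)(\delta_{h-1}+2\tau'),$$
so $\delta_h\le3H\tau'$. This proves (a). Part (b) now follows from Lemma 3.1(a), and (c) from (5). ∎

The density $\mathsf R$ of the reweighted seeds, or of any initial segment of them, satisfies
$$|\mathsf R-1|\le192Hd^3\alpha_\tau\le1/2.\tag{6}$$

**Lemma 3.6.** *Let $\tau\le\tau'$ be scales. Draw $(x_h,a_h)$ from $\pi^\tau$, and draw $a_h'$ from $\pi^{\tau'}$ at $x_h$ with a fresh seed. Then, for all $\theta$,*
$$\mathbb E\,|\langle\phi_h(x_h,a_h)-\phi_h(x_h,a'_h),\theta\rangle|\lesssim\tau'\|L_{h,\tau'}^{-1}\theta\|_1 .$$

*Proof.* Let $w'=m_{h,\tau'}+L_{h,\tau'}g'$, with $g'$ a further independent seed. Define
$$\mathrm{gap}(x,a):=V_h(x;w')-\langle\phi_h(x,a),w'\rangle\ge0.$$
Each of $(x_h,a_h)$ and $(x_h,a_h')$ is generated by a policy of the form in Lemma 3.5. After reweighting either policy, parts (a) and (b) of that lemma give $\tilde{\mathbb E}\,\mathrm{gap}-\mathbb Ef_h(w')\lesssim\tau'$. By Lemma 3.3, $\mathbb Ef_h(w')\le d\tau'$. By (6), removing the reweighting at most doubles the expected gap.

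Let $q:=\phi_h(x_h,a_h)-\phi_h(x_h,a_h')$. Since $|\langle q,w'\rangle|$ is at most the sum of the two gaps, $\mathbb E|\langle q,w'\rangle|\lesssim\tau'$. Applying (2) to the seminorm $|\langle q,\cdot\rangle|$ gives $\mathbb E\|L_{h,\tau'}^\top q\|_\infty\lesssim\tau'$. Hölder's inequality completes the proof. ∎

*Proof of Theorem 3.4.* Let $\mathrm{dev}(\tau):=\mathbb E|X^\tau-V^{\pi^\tau}|$. We claim that
$$\mathrm{dev}(\tau)\lesssim s(\tau').\tag{7}$$
Since $\|S(\tau)\|_\infty\le\mathrm{dev}(\tau)$, this gives the second statement. For the first, apply Lemma 3.5 with $\tau'=\tau$. By part (a) and (4), the reweighted policy has $V^{\pi^\star}-\tilde{\mathbb E}X^\tau\lesssim\tau$. By (6),
$$\tilde{\mathbb E}X^\tau-V^{\pi^\tau}=\mathbb E[(\mathsf R-1)(X^\tau-V^{\pi^\tau})]\lesssim\alpha_\tau\,\mathrm{dev}(\tau).$$
The first statement then follows from (7) with $\tau'=\tau$.

To prove (7), let $Q_h$, $L_h$ and $\Phi_{h,i}$ refer to $\pi^{\tau'}$. Let $\langle\phi_h,\theta_h\rangle$ be a best uniform linear approximation to $Q_h$, with error $\eta_h$. Then $\|\theta_h\|\le2H$. Put $\Lambda:=\sum_h\|L_h^{-1}\theta_h\|_1$.

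*Bounding the deviation by $\Lambda$.* By Lemma 2.3, $\langle\Phi_{h+1,0},\theta_{h+1}\rangle$ is a signed mixture of functions $V_{h+1}(\cdot;w)$ with $\|w\|\le6d^2$. The mixture has total variation at most $2\|L_{h+1}^{-1}\theta_{h+1}\|_1$. So (1) and the Bellman equation give
$$\eta_h\le\varepsilon+\eta_{h+1}+12d^2\varepsilon\|L_{h+1}^{-1}\theta_{h+1}\|_1,$$
and hence $\eta_h\lesssim\varepsilon(1+\Lambda)$. Apply the performance difference lemma (Lemma B.2) conditionally on $\mathbf g$, followed by Lemma 3.6:
$$\mathrm{dev}(\tau)\le2\,\mathbb E|X^\tau-V^{\pi^{\tau'}}|\le2\sum_h\mathbb E|Q_h(x_h,a_h)-Q_h(x_h,a_h')|\lesssim\tau'(1+\Lambda).$$

*Bounding $\Lambda$.* Let $D_h$ be the law of $x_h$ under $\pi^{\tau'}$. The rewards before step $h$ are independent of $g^h$, so
$$S(\tau')_{h,i}=\mathbb E^{\pi^{\tau'}}[g^h_iQ_h(x_h,a_h)].$$
This is within $\eta_h$ of $D_h[\langle\Phi_{h,i},\theta_h\rangle]$. Since $g_i^h$ is centered and independent of $(x_h,a'_h)$, Lemma 3.6 with both scales equal to $\tau'$ gives $D_h[|\langle\Phi_{h,i},\theta_h\rangle|]\lesssim\tau'\Lambda$.

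Now apply Lemma 3.5 with all scales equal to $\tau'$. By (6), replacing $D_h$ with $\tilde D_h$ changes $D_h[\langle\Phi_{h,i},\theta_h\rangle]$ by $\lesssim\alpha_{\tau'}\tau'\Lambda=C\varepsilon\Lambda$. Part (c) then yields
$$|S(\tau')_{h,i}-\tau'(L_h^{-1}\theta_h)_i|\lesssim\tau'+C\varepsilon\Lambda\le\tau'+\tau'\Lambda/K .$$
Summing over $h$ and $i$, and taking $K$ large, gives $\tau'\Lambda\lesssim s(\tau')$. This proves (7). ∎

## 4 The shortlist algorithm

**Theorem 4.1.** *Suppose Assumptions 2.1 and 2.2 hold with $\varepsilon>0$. For all $k\ge1$ and $C\ge1$, Algorithm 1 returns $k$ policies with*
$$\mathbb E[\mathrm{Loss}_C]\le\mathrm{poly}(d,H)\cdot\Big((C\varepsilon)^{1-1/F_{k+2}}+BC\sqrt{\log(2ndHB)/n}\Big).$$
*The polynomial does not depend on $k$.*

### 4.1 Algorithm description

**Algorithm 1:** $\mathtt{Shortlist}(\mathcal D,k,\varepsilon,C)$

1. Find the plan $p$ of Section 3.1. If there is none, or if $C\varepsilon\ge1$, return arbitrary policies.
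2. Let $\rho:=(C\varepsilon)^{-1/F_{k+2}}$ and $I:=\{k,k-2,k-4,\dots\}\cap[1,k]$. For $j\in I$, let $\tau_j:=KC(\varepsilon\rho^{F_j}+\nu)$.
3. If $1\in I$, add $\pi^{\tau_1}$ to the list.
4. For each $j\in I$ with $j\ge2$, draw $\mathbf u_j$ independently and uniformly from $[-1,1]^{dH}$. Add the two policies that use the rules of $\pi^{\tau_j}$ but draw $\mathbf g$ with density $1\pm\langle\mathbf u_j,\mathbf g\rangle/(dH)$ relative to the uniform distribution.

### 4.2 Analysis

*Proof of Theorem 4.1.* The shortfall is at most $2H$, so we may assume that $C\varepsilon<1$ and that (3) holds. We may also assume that some policy is covered. Condition on the data, and write $s_j:=s(\tau_j)$ and $\alpha_j:=\rho^{-F_j}/K\ge\alpha_{\tau_j}$.

Let $a_j$ be the shortfall of $\pi^{\tau_j}$. The two policies of pair $j$ have values
$$V^{\pi^{\tau_j}}\pm\langle\mathbf u_j,S(\tau_j)\rangle/(dH).$$
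So the pair's shortfall is at most $a_j$. Let $q_j$ be the probability that it is positive, with $q_1:=1$. Conditioning on all coordinates of $\mathbf u_j$ but one gives $q_j\le dHa_j/\|S(\tau_j)\|_\infty$. By Theorem 3.4, there is $\Pi\lesssim1$ such that
$$a_j\le\Pi(\tau_j+\alpha_js_j),\qquad q_j\le\Pi(\tau_j/s_j+\alpha_j)\ \ (j\ge2),\qquad s_{j-2}\le\Pi s_j .\tag{8}$$
(If $\|S(\tau_j)\|_\infty<s_j/2$, then $\tau_j/s_j>1/2$ and the middle bound is trivial.) Take $K\ge2\Pi$. The pairs are independent, so
$$\mathbb E[\mathrm{Loss}_C\mid\mathcal D]\le\min_{j\in I}a_j\cdot\prod_{j\in I}q_j .$$

Let $I_0:=\{j\in I:\tau_j\le\alpha_js_j\}$. For $j\in I_0$ we have $a_j\le\rho^{-F_j}s_j$, and also $q_j\le\rho^{-F_j}$ if $j\ge2$. For $i\in I$, the Fibonacci numbers satisfy $1+\sum_{j\in I,\,2\le j\le i}F_j=F_{i+1}$. So if all elements of $I$ up to $i$ lie in $I_0$, then
$$a_i\prod_{j\in I,\,j\le i}q_j\le\rho^{1-F_{i+2}}s_i.\tag{9}$$

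**Case 1: $I_0=I$.** Apply (9) with $i=k$. Since $s_k\le H+K(1+C\nu)$, the expected shortfall is $\lesssim KC(\varepsilon\rho+\nu)$.

**Case 2: $j=\min I$ is not in $I_0$.** Here $F_j=1$, so $a_j\le2\Pi\tau_j\lesssim KC(\varepsilon\rho+\nu)$.

**Case 3: the least $j\in I\setminus I_0$ exceeds $\min I$.** Then $q_j\le2\Pi\tau_j/s_j$. By (9) with $i=j-2$, the expected shortfall is at most
$$2\Pi\rho^{1-F_j}\tau_j\,s_{j-2}/s_j\le2\Pi^2\rho^{1-F_j}\tau_j\lesssim KC(\varepsilon\rho+\nu).$$

Since $C\varepsilon\rho=(C\varepsilon)^{1-1/F_{k+2}}$, the theorem follows. ∎

**Corollary 4.2.** *Let $\delta\in(0,1)$. Two policies suffice to achieve $\mathrm{Loss}_C\le\mathrm{poly}(d,H)\,C(\varepsilon/\delta+\nu)$ with probability at least $1-\delta-1/n$. Also, $2dH$ policies suffice to achieve $\mathrm{Loss}_C\le\mathrm{poly}(d,H)\,C(\varepsilon+\nu)$ with probability at least $1-1/n$.*

*Proof.* For the first claim, use one pair at $\tau=KC(\varepsilon/\delta+\nu)$, so that (8) holds with $\alpha=\delta/K$. If $\tau\le\alpha s(\tau)$, the shortfall is positive with probability at most $\delta$. Otherwise it is at most $2\Pi\tau$.

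For the second claim, take $\tau=KC(\varepsilon+\nu)$ and use all the seed densities $1\pm g_i^h$. The best of them gains $\|S(\tau)\|_\infty$ over $\pi^\tau$, which leaves a shortfall of at most $(\Pi+1)\tau$. ∎

## 5 Lower bounds

In this section we prove Theorem 1.2. Section 5.1 constructs the hard MDPs. Section 5.2 reduces the theorem to a geometric lemma, which is proved in Section 5.3.

**Theorem 5.1.** *There is an absolute constant $c_0$ such that the following holds. Let $J,n\ge2$ be integers and let $\varepsilon=2^{-J}$. There are features with $H=2$, $d=1+J^4(J+1)$, $B=\sqrt d$ and $|\mathcal A|=2J+1$ with this property. For every $k$ and every randomized algorithm returning policies $\pi_1,\dots,\pi_k$, there are an MDP satisfying Assumptions 2.1 and 2.2, a distribution of datasets of size $n$, and a deterministic policy $\pi^\star$, such that $\mathscr C_{\mathcal D,\pi^\star}\le3$ always and*
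$$\mathbb E\Big(V^{\pi^\star}-\max_{i\le k}V^{\pi_i}\Big)_+\ge J^{-c_0k^2}\,\varepsilon^{1-1/F_{k+2}}-\varepsilon .$$

**Corollary 5.2.** *As $\varepsilon\to0$, a list size of $(1+o(1))\log_\varphi\log(1/\varepsilon)$ is necessary and sufficient to guarantee $\mathbb E[\mathrm{Loss}_3]\le\varepsilon\cdot\mathrm{poly}(d,H,B,\log(1/\varepsilon))$ for all large $n$.*

*Proof.* By Theorem 4.1, it suffices that $F_{k+2}\ge\log_2(1/\varepsilon)$. By Theorem 5.1 with $J=\lceil\log_2(1/\varepsilon)\rceil$, it is necessary that $k^2F_{k+2}=\Omega(J/\log J)$. Finally, $F_k=\Theta(\varphi^k)$. ∎

### 5.1 Construction of the family $\mathcal M_J$

Let $N:=16J^6/\varepsilon$ and $\omega:=1/(64J^3N)$. There are $J^4$ *blocks*. Each block $b$ has a *level* $s_b\in\{2\varepsilon,4\varepsilon,\dots,1\}$, and each of these $J$ levels has $J^3$ blocks. The standard basis of $\mathbb R^d$ consists of a vector $e_\star$ and vectors $e_{b,l}$ for all blocks $b$ and $0\le l\le J$.

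The states are the initial state $x_1$, a state $\mathfrak u_e$ for each basis vector $e$, and all pairs $(b,\sigma)$ with $\sigma=(\sigma_0,\dots,\sigma_J)\in\{\pm1\}^{J+1}$.

**Feature vectors.**

- At both steps, every action at $\mathfrak u_e$ has feature $e$.
- At step 2, state $(b,\sigma)$ has one *bonus action*, with feature $\frac12(s_be_\star+\sigma_0e_{b,0})$.
- At step 2, the other $2J$ actions at $(b,\sigma)$ have features $\pm\frac12(\sigma_0e_{b,0}-\sigma_le_{b,l})$ for $l\in[J]$.
- All remaining features equal $e_\star$.

Every feature has $\ell_1$ norm at most $1$, and all basis vectors occur at both steps. Hence $\mathcal B_1=\mathcal B_2=[-1,1]^d$, and Assumption 2.2 holds with $B=\sqrt d$.

**Transitions and rewards.** An MDP in $\mathcal M_J$ is specified by the following parameters:

- an action $a^\star$;
- a pair $(l_b,\zeta_b)\in\{0,\dots,J\}\times\{\pm1\}$ for each block $b$;
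- a power of two $\Delta\in[1,N]$;
- a vector $z\in\mathbb R^{J^4}$ with $\|z\|_2\le2J^2$.

Let $P^0$ be the uniform distribution on the states $(b,\sigma)$. At step 1, each pair $(x_1,a)$ with $a\ne a^\star$ transitions according to the density
$$1+\frac{\varepsilon}{2s_b}\,\zeta_b\,\sigma_{l_b}\ \in\ [3/4,\,5/4]\tag{10}$$
relative to $P^0$. Every other pair transitions according to $P^0$. In both cases $b$ is uniform.

The rewards are $r_1=0$ and $r_2=\langle\phi_2,\theta\rangle$, where
$$\theta:=\tfrac12e_\star+\omega\Delta\sum_bz_b\,e_{b,l_b}.$$
Since $\omega\Delta\|z\|_2\le1/(32J)$, we have $\|\theta\|_2\le1$.

**Lemma 5.3.** *Every MDP in $\mathcal M_J$ satisfies Assumption 2.1.*

*Proof.* Take $\mathcal T_2\equiv\theta$. For $w\in[-1,1]^d$, let every coordinate of $\mathcal T_1w$ equal $P^0[V_2(\cdot;w)]\in[-1,1]$. It suffices to show that, within each block $b$, the density (10) changes the mean of $V(\sigma):=V_2((b,\sigma);w)$ by at most $\varepsilon/2$.

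Let $G(\sigma):=\frac12\max_l|\sigma_0w_{b,0}-\sigma_lw_{b,l}|$. This function is even, so $\mathbb E[\sigma_{l_b}G(\sigma)]=0$ for uniform $\sigma$. The numbers $\sigma_lw_{b,l}$, $0\le l\le J$, are all positive or all negative with probability at most $2^{-J}=\varepsilon$. Outside this event, $G\ge|w_{b,0}|/2$, and therefore $0\le V-G\le s_b/2$. On the event, $0\le V-G\le1$. Hence
$$|\mathbb E[\sigma_{l_b}V]|\le\mathbb E|V-G|\le s_b/2+\varepsilon\le s_b .$$
Multiplying by $\varepsilon/(2s_b)$ gives the claim. ∎

### 5.2 Proof of Theorem 5.1

Let $\mathbb B$ denote the Euclidean unit ball of $\mathbb R^k$. The following lemma is the source of the exponent.

**Lemma 5.4.** *Let $N=\rho^{F_{k+2}}$ with $\rho\ge4$. Let $c_1,\dots,c_k\in[2,N]$, and let $v_1,\dots,v_k\in\mathbb R^k$ have Euclidean norm at most $1/2$. Then some power of two $\Delta\in[1,N]$ satisfies*
$$\mathbb E_{y\sim\mathrm{Unif}(\mathbb B)}\Big(\min_{i\le k}\big\{c_i+\Delta\,(1/c_i-\langle v_i,y\rangle)\big\}\Big)_+\ge(4k)^{-4k^2}\rho .$$

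*Proof of Theorem 5.1.* We may assume that the claimed bound is positive, which forces $J\ge c_0k^2F_{k+2}$. In particular, $J/k$ exceeds any fixed constant we need, and $\rho:=N^{1/F_{k+2}}\ge4$.

**The data and the comparator.** The dataset has $\lceil n/2\rceil$ samples from $\mathfrak u_{e_\star}$ at step 1 and $\lfloor n/2\rfloor$ at step 2. Its distribution is the same for every MDP in $\mathcal M_J$.

The comparator $\pi^\star$ plays $a^\star$ and then the bonus action. Its mean features are $e_\star$ and $\frac12\mathbb E_b[s_b]\,e_\star$. Hence $\mathscr C_{\mathcal D,\pi^\star}\le\frac32\sqrt3<3$.

Draw all parameters of the MDP independently and uniformly. The algorithm's output is independent of them. It therefore suffices to bound the average shortfall of an arbitrary fixed list $\pi_1,\dots,\pi_k$.

**Decomposing the regret.** Let $\mathbb P_i^0$ and $\mathbb E_i^0$ refer to running $\pi_i$ when every first action transitions according to $P^0$. Define
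$$\mathrm{cost}_i:=\tfrac18\,\mathbb E_b\big[s_b\,\mathbb P_i^0(a_2\text{ is not the bonus action}\mid b)\big].$$
Let $v_i\in\mathbb R^{J^4}$ have coordinates $v_i(b):=\mathbb E^{\pi_i}\langle\phi_2(x_2,a_2),e_{b,l_b}\rangle$, computed in the true MDP. Then $\|v_i\|_2\le1/2$, and $v_i$ does not depend on $(\Delta,z)$. Since the density (10) is at least $1/2$,
$$V^{\pi^\star}-V^{\pi_i}\ge\mathrm{cost}_i-\omega\Delta\langle v_i,z\rangle.\tag{11}$$

The last term has magnitude at most $1/(64J)$. So a policy with cost above $1/(32J)$ always has regret at least $1/(64J)$. A policy that always takes the bonus action has regret at most $1/(64J)$. Replacing the former by the latter can only improve the list, so we may assume that all costs are at most $1/(32J)$.

Let $t_i$ be the smallest level that is at least $32J\,\mathrm{cost}_i$, and put $c_i:=Nt_i\in[2,N]$. By minimality of $t_i$,
$$\mathrm{cost}_i\ge\frac{t_i-2\varepsilon}{64J}\ge\omega c_i-\varepsilon .\tag{12}$$

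Averaged over the blocks of level $t_i$, the probability under $\mathbb P_i^0$ of skipping the bonus action is at most $8J\,\mathrm{cost}_i/t_i\le1/4$. So in at least $J^3/2$ of these blocks, $\pi_i$ takes the bonus action with probability at least $1/2$. Call these blocks *good for $i$*.

**The policies cannot cancel one another.** With probability at least $1-4k/|\mathcal A|\ge1/2$ over $a^\star$, every $\pi_i$ plays $a^\star$ at step 1 with probability at most $1/4$. Fix such an $a^\star$, and define
$$M_i(b,l):=\mathbb E_i^0\big[\mathbf 1\{a_1\ne a^\star\}\,\sigma_l\,\langle\phi_2,e_{b,l}\rangle\mid b\big].$$
By (10),
$$v_i(b)=J^{-4}\Big(\mathbb E_i^0[\langle\phi_2,e_{b,l_b}\rangle\mid b]+\zeta_b\,\frac{\varepsilon}{2s_b}\,M_i(b,l_b)\Big).\tag{13}$$
At state $(b,\sigma)$, the sum $\sum_l\sigma_l\langle\phi_2,e_{b,l}\rangle$ equals $1/2$ for the bonus action and $0$ for every other action. Consequently,
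$$\sum_{l=0}^JM_i(b,l)=\tfrac12\,\mathbb P_i^0(a_1\ne a^\star,\ a_2\text{ is the bonus action}\mid b).\tag{14}$$
This is nonnegative for all $i$ and $b$, and it is at least $1/8$ when $b$ is good for $i$.

Fix a probability vector $\lambda\in\mathbb R^k$. Write $v_\lambda:=\sum_j\lambda_jv_j$, and let $i$ maximize $\lambda_i/c_i$. If $b$ is good for $i$, then (14) gives an $l$ with $\sum_j\lambda_jM_j(b,l)\ge\lambda_i/(8(J+1))$. When $l_b=l$, (13) shows that at least one of the two signs $\zeta_b$ gives
$$|v_\lambda(b)|\ge\frac{\varepsilon\lambda_i}{16J^4(J+1)t_i}=\frac{J^2}{J+1}\cdot\frac{\lambda_i}{c_i}\ge2\sum_j\frac{\lambda_j}{c_j}.$$
This has probability at least $1/(2(J+1))$, independently over the good blocks. Hence $\|v_\lambda\|_2\ge2\sum_j\lambda_j/c_j$ except with probability $e^{-J^2/8}$.

Take a $1/N$-net of the simplex in $\ell_1$, of size at most $(3N)^k\le e^{kJ}$. By a union bound, with probability at least $1/2$, the function $\lambda\mapsto\|v_\lambda\|_2-\sum_j\lambda_j/c_j$ is at least $1/N$ on the whole net. This function is $1$-Lipschitz in $\ell_1$, so it is then nonnegative on the simplex. Fix pairs $(l_b,\zeta_b)$ for which this holds.

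Identify a $k$-dimensional subspace containing all the $v_i$ with $\mathbb R^k$. We have shown that
$$\min_\lambda\max_{z'\in\mathbb B}\sum_i\lambda_i\big(-\langle v_i,z'\rangle-1/c_i\big)\ge0.$$
By the minimax theorem, some $z^0\in\mathbb B$ satisfies $-\langle v_i,z^0\rangle\ge1/c_i$ for all $i$.

**Averaging over the reward.** Write the projection of $z$ onto $\mathbb R^k$ as $z^0+y$. By (11) and (12),
$$V^{\pi^\star}-V^{\pi_i}\ge\omega\big(c_i+\Delta(1/c_i-\langle v_i,y\rangle)\big)-\varepsilon .$$

The projection has density proportional to $\big(1-\|\cdot\|_2^2/(4J^4)\big)^{(J^4-k)/2}$ on $2J^2\mathbb B$. On $2\mathbb B$, this density is at least half of its maximum. So the law of $y$ dominates $\frac12(2J^2)^{-k}\,\mathrm{Unif}(\mathbb B)$. Also, $\Delta$ takes the value supplied by Lemma 5.4 with probability at least $1/(2J)$. The average shortfall is therefore at least
$$\frac14\cdot\frac1{2J}\cdot\frac1{2(2J^2)^k}\cdot(4k)^{-4k^2}\,\omega\rho-\varepsilon .$$
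Finally, $\omega\rho\ge\varepsilon^{1-1/F_{k+2}}/(2^{10}J^9)$ and $4k\le J$, which proves the theorem. ∎

### 5.3 Proof of Lemma 5.4

Order the indices so that $c_1\le\dots\le c_k$, and set $c_{k+1}:=N$. Normalize volume so that $\mathrm{vol}(\mathbb B)=1$. Define
$$\ell_i(y):=1/c_i-\langle v_i,y\rangle,\qquad\mathcal P_j:=\{y\in\mathbb B:\ \ell_i(y)\ge0\ \ \forall i\le j\},\qquad b_{i,j}:=\max_{\mathcal P_j}\ell_i\quad(i\le j).$$
Since $0\in\mathcal P_j$, we have $1/c_i\le b_{i,j}\le1$ and $b_{j,j}=\max_{\mathcal P_{j-1}}\ell_j$.

We work with logarithms to base $\rho$. Let
$$q_i:=\log_\rho c_i,\qquad\beta_{i,j}:=-\log_\rho b_{i,j}\in[0,q_i],\qquad\delta_j:=\beta_{j,j},$$
$$W_j:=1+\sum_{i\le j}(\beta_{i,j}-\delta_i),\qquad A_j:=1+\sum_{i\le j}(q_i-\delta_i),\qquad\mu_j:=\max_{i\le j}\beta_{i,j},$$
with $W_0=A_0=1$ and $\mu_0=0$. The number $W_j$ will control the volume of a region where $\ell_1,\dots,\ell_j$ are all positive, and $\mu_j$ will control their size there.

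**Step 1: adding one halfspace.** For $i<j$, we claim that
$$\beta_{i,j-1}\le\beta_{i,j}\le\beta_{i,j-1}+\delta_j.\tag{15}$$
The first inequality is clear. For the second, let $y$ and $y'$ maximize $\ell_j$ and $\ell_i$, respectively, on $\mathcal P_{j-1}$. Put $y'':=(1-b_{j,j})y+b_{j,j}y'$. Since $\ell_j$ varies by at most $1$ on $\mathbb B$, we have $\ell_j(y'')\ge0$. Thus $y''\in\mathcal P_j$, and $\ell_i(y'')\ge b_{j,j}b_{i,j-1}$, as required.

We also claim that
$$\langle v_j,y\rangle\le\rho^{A_{j-1}-W_{j-1}-\delta_j}\qquad\text{for all }y\in\mathcal P_{j-1}.\tag{16}$$
Let $D:=\prod_{i<j}c_ib_{i,j-1}=\rho^{A_{j-1}-W_{j-1}}$, and note that every factor is at least $1$. For $i<j$, we have $\ell_i(-y/D)\ge1/c_i-b_{i,j-1}/D\ge0$. Hence $-y/D\in\mathcal P_{j-1}$, and $\langle v_j,y\rangle/D\le\ell_j(-y/D)\le b_{j,j}$. This is (16).

**Step 2: a volume bound.** For $0\le j\le k$, we construct $G_j\subseteq\mathcal P_j$ with
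$$\mathrm{vol}(G_j)\ge(4k)^{-k(k+1)}\rho^{1-W_j},\qquad\ell_i\ge\frac{\rho^{-\mu_j}}{4k}\ \text{ on }G_j\quad(i\le j).\tag{17}$$

For each $i\le j$, choose a maximizer of $\ell_i$ on $\mathcal P_j$. Let $y_j$ be the sum of these points divided by $2k$. It is a convex combination of them and the origin, so
$$y_j\in\mathcal P_j,\qquad\|y_j\|_2\le1/2,\qquad\ell_i(y_j)\ge b_{i,j}/(2k)\quad(i\le j).$$
Define
$$E_j:=\{y\in\mathbb B:\ |\langle v_i,y\rangle|\le b_{i,j}\ \ \forall i\le j\},\qquad G_j:=y_j+E_j/(4k).$$
The second part of (17) follows at once.

For the first part, let $E_j'$ be defined like $E_j$, but without the constraint $i=j$. It is obtained from $E_{j-1}$ by narrowing $j-1$ slabs. By Lemma B.3,
$$\mathrm{vol}(E_j')\ge\mathrm{vol}(E_{j-1})\prod_{i<j}\frac{b_{i,j}}{b_{i,j-1}}=\mathrm{vol}(E_{j-1})\,\rho^{W_{j-1}-W_j}.$$
If $y\in E'_j$, then both points $y_j\pm y/(2k)$ lie in $\mathcal P_{j-1}$, where $\ell_j\le b_{j,j}$. Since $\ell_j(y_j)\ge0$, this forces $|\langle v_j,y\rangle|\le2kb_{j,j}$. Thus $E_j\supseteq E_j'/(2k)$. By induction, $\mathrm{vol}(E_j)\ge(2k)^{-kj}\rho^{1-W_j}$, which gives (17).

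**Step 3: two sufficient conditions.** We show that the lemma holds if either of the following does.

- **(A)** For some $0\le j\le k$, we have $q_{j+1}\ge W_j+\mu_j$.
- **(B)** For some $1\le j\le k$, we have all three of
$$q_{j+1}\ge W_{j-1}+\mu_{j-1},\qquad q_j\ge W_{j-1},\qquad q_j+\delta_j\ge A_{j-1}+\mu_{j-1}.$$

Under (A), take a power of two $\Delta$ with $\frac14<\Delta\rho^{-W_j-\mu_j}\le\frac12$. Since $W_j\ge1$ and $\rho\ge4$, we have $1\le\Delta\le c_{j+1}\le N$. Let $y\in G_j$. For $i\le j$, (17) gives $\Delta\ell_i(y)\ge\rho^{W_j}/(16k)$. For $i>j$,
$$c_i+\Delta\ell_i(y)\ge c_{j+1}-\Delta/2\ge\rho^{W_j}/2 .$$
So the expectation in the lemma is at least $\mathrm{vol}(G_j)\,\rho^{W_j}/(16k)\ge(4k)^{-4k^2}\rho$.

Under (B), argue in the same way with $G_{j-1}$, $W_{j-1}$ and $\mu_{j-1}$. The indices $i\ne j$ are handled as before. For $i=j$, (16) gives
$$c_j+\Delta\ell_j(y)\ge c_j-\tfrac12\rho^{A_{j-1}+\mu_{j-1}-\delta_j}\ge c_j/2\ge\rho^{W_{j-1}}/2 .$$

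**Step 4: the Fibonacci recursion.** Suppose that neither (A) nor (B) holds. We prove the following four statements by induction on $j=0,\dots,k$:

1. $\mu_j\le F_j$ or $q_{j+1}<F_{j+1}$;
2. $q_{j+1}<F_{j+2}$;
3. $A_j+q_{j+1}\le F_{j+3}$;
4. $A_j+\mu_j\le2F_{j+1}$.

For $j=0$, they follow from $q_1<W_0+\mu_0=1$. Let $j\ge1$. For $1\le i\le j$, statement 3 at index $i-1$ gives $A_i\le A_{i-1}+q_i\le F_{i+2}$. The definitions give $W_i\le A_{i-1}$. Together with $W_0=A_0=1$, this shows that
$$W_i\le F_{i+1}\qquad(0\le i\le j).\tag{18}$$

*Statement 1.* Suppose $\mu_j>F_j$. For $i<j$, we have $\beta_{i,j}\le q_i<F_{i+1}\le F_j$. So $\mu_j=\delta_j\le q_j$. It follows that
$$q_j>F_j\ge W_{j-1},\qquad q_j+\delta_j>2F_j\ge A_{j-1}+\mu_{j-1}.$$
Since (B) fails, $q_{j+1}<W_{j-1}+\mu_{j-1}$. Since $q_j>F_j$, statement 1 at index $j-1$ gives $\mu_{j-1}\le F_{j-1}$. Hence $q_{j+1}<F_j+F_{j-1}=F_{j+1}$.

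*Statement 2.* If $\mu_j\le F_j$, the failure of (A) and (18) give $q_{j+1}<F_{j+1}+F_j$. Otherwise, use statement 1.

*Statement 3.* The failure of (A) gives
$$A_j+q_{j+1}\le(A_{j-1}+q_j)+(W_j+\mu_j-\delta_j).$$
The first bracket is at most $F_{j+2}$, so it suffices to bound the second by $F_{j+1}$. If $\mu_j=\delta_j$, this is (18). Otherwise, $j\ge2$ and $\mu_j\le q_{j-1}$. By (15), $\beta_{j-1,j}-\delta_{j-1}\le\delta_j$, so $W_j\le A_{j-2}+\delta_j$. The second bracket is then at most $A_{j-2}+q_{j-1}\le F_{j+1}$.

*Statement 4.* By (15), $\mu_j\le\mu_{j-1}+\delta_j$, so
$$A_j+\mu_j\le A_{j-1}+q_j+\mu_{j-1}.$$
If $\mu_{j-1}\le F_{j-1}$, the right side is at most $F_{j+2}+F_{j-1}=2F_{j+1}$. Otherwise, $j\ge2$ and $q_j<F_j$. Statement 4 at index $j-1$ then bounds the right side by $3F_j\le2F_{j+1}$.

This completes the induction. Statement 2 at $j=k$ contradicts $q_{k+1}=\log_\rho N=F_{k+2}$. So (A) or (B) holds, and the lemma is proved. ∎

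## A Detailed comparison to related work

**Inherent Bellman error.** The closest work is [GM24]. From it we take the use of randomly perturbed greedy policies, and the observation that smoothing makes their Bellman backups nearly linear. Our lower bound also borrows its outline: a hidden first action, rewards that are unknown in uncovered directions, and small known bonuses that make robustness costly. That construction has two distinct first actions, so a list containing both possible comparators has zero shortfall on it. The identity (14) and Lemma 5.4 are what allow us to handle lists.

More recently, [LSW26] showed that Bellman completeness and partial coverage do not suffice for general function classes. [Zhe26] gave efficient algorithms for trajectory data under all-policy linear realizability. Both concern a single output policy under assumptions different from ours.

**Shortlists.** Regret@$k$ and online evaluation budgets have been studied empirically for offline model selection [PPM+20, KK22]. There, regret is measured against the best of a given set of trained policies. Returning a list to overcome non-identifiability is also the idea behind list-decodable learning [CSV17].

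**Techniques.** An average gradient of a support function is a generalized Steiner point [Sch14]. Following a plan is a form of feature matching [AN04]. The objective in Lemma 3.3 is that of location–scale variational inference (see [OA09] for the Gaussian case). The opposite reweightings in Algorithm 1 are antithetic variates [HM56].

## B Useful lemmas

**Lemma B.1** (Concentration). *If $c_1$ is large enough, then (3) holds with probability at least $1-1/n$.*

*Proof.* We have $c[\phi_h]-p=-\Sigma_h^{-1}p$, whose Euclidean norm is at most $C/\sqrt n$. Since $\|q\|_*\le B\|q\|_2$, the first bound follows.

For a fixed $G:\mathcal X\to[-1,1]$, let $Z_G:=\sum\phi_h(x,a)\big(G(x')-P_h(x,a)[G]\big)$, summed over the tuples at step $h$. Then
$$|(cP_h-\hat D)[G]|\le\frac C{\sqrt n}\,\|Z_G\|_{\Sigma_h^{-1}}.$$
The noise terms in $Z_G$ are conditionally centered and $1$-sub-Gaussian. For such noise, the self-normalized inequality [APS11, Theorem 1] states that $\|Z_G\|^2_{\Sigma_h^{-1}}\le\log\det\Sigma_h+2\log(1/\delta)$ with probability at least $1-\delta$. Also, $\log\det\Sigma_h\le d\log(1+n)$.

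Consider the functions $V_{h+1}(\cdot;w)$ with $\|w\|_2\le1$, together with the coordinates of $\Phi_{h+1,i}$ for bounded $(m,L)$. The former are $1$-Lipschitz in $w$. By Lemma 2.3, the latter are $\mathrm{poly}(d,B,n)$-Lipschitz in $(m,L)$. So this class has a uniform $1/n$-cover of logarithmic size $O(d^2\log(2ndB))$. Moving to the cover changes $(cP_h-\hat D)[G]$ by at most $2C/n$.

A union bound over the cover and over $h$ gives $|(cP_h-\hat D)[G]|=O\big(Cd\sqrt{\log(2ndHB)/n}\big)$ throughout the class. To finish, use $\|w\|_2\le B\|w\|$ and $\|q\|_*\le B\sqrt d\,\|q\|_\infty$. ∎

**Lemma B.2** (Performance difference [KL02]). *For Markov policies $\pi,\pi'$,*
$$V^\pi-V^{\pi'}=\sum_h\mathbb E^\pi\big[Q_h^{\pi'}(x_h,a_h)-\mathbb E_{a'\sim\pi'_h(x_h)}Q_h^{\pi'}(x_h,a')\big].$$

**Lemma B.3** (Narrowing a slab). *Let $E$ be an origin-symmetric convex body contained in $\{|\langle v,y\rangle|\le b\}$, and let $0<\lambda\le1$. Then $\mathrm{vol}(E\cap\{|\langle v,y\rangle|\le\lambda b\})\ge\lambda\,\mathrm{vol}(E)$.*

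*Proof.* Assume $v\ne0$. By the Brunn–Minkowski theorem [Sch14], the density of $\langle v,y\rangle$ for $y$ uniform in $E$ is log-concave. It is also even, and hence nonincreasing on $[0,b]$. ∎

## References

[AN04] P. Abbeel and A. Ng. Apprenticeship learning via inverse reinforcement learning. *ICML*, 2004.

[APS11] Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári. Improved algorithms for linear stochastic bandits. *NeurIPS*, 2011.

[CSV17] M. Charikar, J. Steinhardt, and G. Valiant. Learning from untrusted data. *STOC*, 2017.

[GM24] N. Golowich and A. Moitra. The role of inherent Bellman error in offline reinforcement learning with linear function approximation. arXiv:2406.11686, 2024.

[HM56] J. Hammersley and K. Morton. A new Monte Carlo technique: antithetic variates. *Proc. Cambridge Philos. Soc.*, 1956.

[KK22] V. Kurenkov and S. Kolesnikov. Showing your offline reinforcement learning work: online evaluation budget matters. *ICML*, 2022.

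[KL02] S. Kakade and J. Langford. Approximately optimal approximate reinforcement learning. *ICML*, 2002.

[LSW26] H. Liu, B. Snyder, and C.-Y. Wei. On the complexity of offline reinforcement learning with $Q^\star$-approximation and partial coverage. arXiv:2602.12107, 2026.

[MS08] R. Munos and C. Szepesvári. Finite-time bounds for fitted value iteration. *JMLR*, 2008.

[OA09] M. Opper and C. Archambeau. The variational Gaussian approximation revisited. *Neural Computation*, 2009.

[PPM+20] T. Le Paine, C. Paduraru, A. Michi, C. Gulcehre, K. Żołna, A. Novikov, Z. Wang, and N. de Freitas. Hyperparameter selection for offline reinforcement learning. arXiv:2007.09055, 2020.

[Sch14] R. Schneider. *Convex Bodies: The Brunn–Minkowski Theory*, 2nd ed. Cambridge University Press, 2014.

[Zhe26] Z. Zheng. Computationally efficient offline policy optimization with all-policy linear realizability. arXiv:2611.11423, 2026.

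[ZLKB20] A. Zanette, A. Lazaric, M. Kochenderfer, and E. Brunskill. Learning near optimal policies with low inherent Bellman error. *ICML*, 2020.

[ZWB21] A. Zanette, M. Wainwright, and E. Brunskill. Provable benefits of actor-critic methods for offline reinforcement learning. *NeurIPS*, 2021.
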